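# Limits to the second-order gain over the Jeffreys prior in circulant correlation structure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the circulant correlation structure model of Okudo and Sei, a uniform prior improves on the Jeffreys prior in the $n^{-2}$ term of the Kullback–Leibler predictive risk. We ask how large the coefficient of this improvement can be kept over the whole parameter space. For the full model in dimension $p\ge3$, no smooth positive prior guarantees more than $p-3/2$ if $p$ is odd, or more than $p-1$ if $p$ is even. For all sufficiently large $p$, an explicit prior attains the bound for odd $p$ and comes within $3/4$ of it for even $p$, while the uniform prior guarantees exactly $\lfloor p/2\rfloor$. For the exchangeable model, the best guarantee converges as $p\to\infty$ to a constant between $3$ and $3.23$.

***Keywords:*** Bayesian prediction, circulant correlation, Jeffreys prior, second-order risk, shrinkage priors

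## 1 Introduction

We examine how much can be gained by shrinking correlations in Gaussian prediction. Komaki (2006) characterized the priors that asymptotically dominate the Jeffreys prior $\pi_J$ by a superharmonicity condition. Sei and Komaki (2022) found a minimax correlation-shrinkage prior in two dimensions, and Oda and Komaki (2020) obtained a constant asymptotic improvement for complex autoregressive processes.

Okudo and Sei (2025) introduced the circulant correlation structure model and proved that a uniform prior $\pi_S$ asymptotically dominates $\pi_J$. They also showed that $\pi_S$ is the best power of $\pi_J$ in the limit along certain rays. In the exchangeable submodel they observed that the improvement dips near independence, and they suggested stronger shrinkage there. In this paper we study how far the smallest value of the improvement can be raised.

The model is $\mathrm N_p(0,D_\alpha RD_\alpha)$ with $p\ge3$. Here $D_\alpha=\mathrm{diag}(e^{\beta_1},\dots,e^{\beta_p})$ with $\beta\in\mathbb R^p$, and $R$ is the circulant matrix with eigenvalue $e^{\theta_k}$ at frequency $k\in\mathbb Z_p$. In the *full model*, $\theta$ ranges over
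$$\Theta=\Big\{\theta\in\mathbb R^{\mathbb Z_p}:\ \theta_k=\theta_{-k},\ \sum_k\theta_k=0\Big\},\qquad d=\dim\Theta=\lfloor p/2\rfloor .$$
In the *exchangeable model*, $\theta$ is restricted to the line $\theta_1=\dots=\theta_{p-1}$. By a prior we mean a smooth positive density in $(\theta,\beta)$, possibly improper, that does not depend on the sample size. The prior of Okudo and Sei is $\pi_S\equiv1$.

We observe $n$ independent vectors and predict one more. Let $\mathrm{Risk}_n(\pi)$ be the expected Kullback–Leibler divergence from the true density to the Bayesian predictive density based on $\pi$. Following Okudo and Sei, we compare priors through the expansion of Komaki (2006), in which $p$ and the parameter are fixed:
$$\mathrm{Risk}_n(\pi_J)-\mathrm{Risk}_n(\pi)=\frac{G_\pi(\theta,\beta)}{n^2}+o(n^{-2}),\qquad G_\pi=-2\,\frac{\Delta_g(\pi/\pi_J)^{1/2}}{(\pi/\pi_J)^{1/2}}. \tag{1}$$
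Here $\Delta_g$ is the Laplace–Beltrami operator of the Fisher metric. We call $G_\pi$ the *gain* and
$$\Gamma(\pi)=\inf_{\theta,\beta}G_\pi(\theta,\beta)$$
the *guaranteed gain*. All our results concern this coefficient, and no finite-sample claim is made. Maximizing $\Gamma$ is different from minimizing the maximum risk, the problem treated by Aslan (2006).

It is classical that problems of this kind reduce to finding the bottom of the spectrum of an elliptic operator; see Barta (1937), Fischer-Colbrie and Schoen (1980) and, in statistics, Levit (1985). Our contribution is to evaluate it. For the full model we propose
$$\pi_*(\theta,\beta)=\exp\big\{\mathrm{tr}\,(I+R\circ R^{-1})^{-1}\big\}, \tag{2}$$
where $\circ$ is the entrywise product. For all sufficiently large odd $p$ we prove
$$\sup_\pi\Gamma(\pi)=\Gamma(\pi_*)=p-\tfrac32,\qquad \Gamma(\pi_S)=\tfrac{p-1}{2}.$$
For large even $p$ we determine the supremum to within $3/4$. Thus, in large dimension, the guarantee of $\pi_S$ can be almost doubled, and no more. The obstruction lies far from independence and away from the rays examined by Okudo and Sei. It occurs where the log-spectrum is close to a large multiple of a cosine, as in the first-order exponential model of Bloomfield (1973).

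Section 2 bounds the gain of $\pi_*$ from below. Section 3 proves the bound for all priors and then treats the exchangeable model.

## 2 Construction of a shrinkage prior

We first express the gain in Euclidean terms. By Lemma 2.1 of Okudo and Sei (2025), the Fisher metric is block diagonal. Its $\theta$-block is $\frac12|d\theta|^2$. Its $\beta$-block is $g_\beta=I+R\circ R^{-1}$, with eigenvalues $1+\mu_m$, where
$$\mu_m=\frac1p\sum_ke^{\theta_{k+m}-\theta_k}=\frac1p\sum_k\cosh(\theta_{k+m}-\theta_k)\ge1,\qquad m\in\mathbb Z_p .$$
Note that $\mu_0=1$ and $\mu_m=\mu_{-m}$. Sums over $m$ or $j$ run over the nonzero residues unless otherwise stated. Put
$$\psi_m=\log(1+\mu_m),\quad \psi=\sum_m\psi_m,\quad \kappa_m=\frac{2}{1+\mu_m},\quad \tau_m=1-\kappa_m,\quad K=\sum_m\kappa_m .$$
Then $\pi_J\propto e^{\psi/2}$ and $\pi_*\propto e^{K/2}$. Since $0<\kappa_m\le1$, the posterior under $\pi_*$ is proper exactly when the posterior under $\pi_S$ is.

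Let $\nabla$ and $\Delta$ be the Euclidean gradient and Laplacian on $\Theta$. Write $G_S$ and $G_*$ for the gains of $\pi_S$ and $\pi_*$, and let $q_m=|\nabla\psi_m|^2$.

**Lemma 2.1.** *For a prior $\pi=u^2$,*
$$G_\pi=G_S-\frac1u\Big(4\Delta u+2\sum_{i,l}(g_\beta^{-1})_{il}\,\partial_{\beta_i}\partial_{\beta_l}u\Big),\qquad G_S=\Delta\psi+\frac14|\nabla\psi|^2. \tag{3}$$
*The same holds in the exchangeable model, with derivatives taken along the line. In the full model,*
$$G_*=\sum_m\big\{(1+\kappa_m)\Delta\psi_m-\kappa_mq_m\big\}+\frac14\big(|\nabla\psi|^2-|\nabla K|^2\big). \tag{4}$$

*Proof.* We have $\Delta_gf=2e^{-\psi/2}\mathrm{div}(e^{\psi/2}\nabla f)+\sum_{i,l}(g_\beta^{-1})_{il}\partial_{\beta_i}\partial_{\beta_l}f$. Substituting $f=ue^{-\psi/4}$ gives (3). For (4), take $u=e^{K/4}$ and use $\Delta\kappa_m=\kappa_m(q_m-\Delta\psi_m)$. ∎

Let $\varepsilon_p=0$ for odd $p$ and $\varepsilon_p=1$ for even $p$.

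**Theorem 2.1.** *There is an absolute constant $p_0$ such that, in the full model with $p\ge p_0$,*
$$\Gamma(\pi_*)\ge p-\frac32-\frac{\varepsilon_p}{4},\qquad \Gamma(\pi_S)=d .$$

The proof uses a weighted directed graph on $\mathbb Z_p$. An *edge of type* $m\neq0$ is a pair $(a,b)$ with $a-b=m$, directed from $a$ to $b$. Its weight is
$$W(a,b)=\frac{\kappa_m}{2p}\,e^{\theta_a-\theta_b}=W(-a,-b).$$
The weights of type $m$ sum to $1-\kappa_m/2$. For $j\ne0$, the definition gives
$$W(a,a+j)\,W(b+j,b)\,W(a+j,b+j)=\Big(\frac{\kappa_j}{2p}\Big)^2W(a,b). \tag{5}$$

Let $e_a$ be the standard basis vectors and $\bar e_a=(e_a+e_{-a})/2$. Define a random vector $\xi_m\in\Theta$ that equals $\bar e_a-\bar e_b$ with probability $W(a,b)$ for each edge of type $m$, and equals $0$ with the remaining probability. Differentiation shows that $\psi_m$ has gradient $E\xi_m$ and Hessian $\mathrm{Cov}(\xi_m)$. In particular, $\psi_m$ is convex and
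$$\Delta\psi_m=E|\xi_m|^2-q_m,\qquad q_m\le2. \tag{6}$$
Put $B_m=\langle\nabla\psi_m,\nabla\psi\rangle$. The next two lemmas handle the region where $K$ is large.

**Lemma 2.2.**

(a) *Let $\chi_m=1$ if $p$ is even and $m$ is odd, and $\chi_m=0$ otherwise. Then $E|\xi_m|^2\ge1-\kappa_m/2+\chi_m\kappa_m/p$.*

(b) *For all $m$ and $j$, $\langle\nabla\psi_m,\nabla\psi_j\rangle\ge0$.*

(c) *If $K\ge p^{5/6}$, then $q_m\le64p^{-1/6}\tau_m(1+B_m)$.*

*Proof.* (a) For $a\ne b$,
$$|\bar e_a-\bar e_b|^2=1+\tfrac12\mathbf 1\{2a=0\}+\tfrac12\mathbf 1\{2b=0\}-\mathbf 1\{a+b=0\}.$$
The constant term contributes $1-\kappa_m/2$. If $2k=0$, the edges $(k,k-m)$ and $(k+m,k)$ have total weight $(\kappa_m/p)\cosh(\theta_k-\theta_{k+m})$. So each solution of $2k=0$ adds at least $\kappa_m/(2p)$. Each solution of $2a=m$ subtracts $\kappa_m/(2p)$. The two equations have equally many solutions unless $\chi_m=1$, in which case they have two and none.

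(b) Let $\gamma_m=\sum_{a-b=m}W(a,b)(e_a-e_b)$. Then $\nabla\psi_m=(\gamma_m+\gamma_{-m})/2$ and $B_m=\sum_j\langle\gamma_m,\gamma_j\rangle$. Summation by parts gives
$$\langle\gamma_m,\gamma_j\rangle=\sum_{a-b=m}\{W(a+j,b+j)-W(a,b)\}\{W(a+j,a)-W(b+j,b)\}. \tag{7}$$
For a given edge $(a,b)$, put
$$\rho_j=\frac{W(a+j,b+j)}{W(a,b)}=\frac{W(a+j,a)}{W(b+j,b)}.$$
The summand in (7) equals $W(a,b)W(b+j,b)(1-\rho_j)^2\ge0$.

(c) Let $(a,b)$ have the largest weight $w$ among the edges of type $m$. Keeping only the summands indexed by $(a,b,j)$, or only those indexed by $(a+j,b+j,-j)$, we obtain
$$B_m\ge w\sum_jW(b+j,b)(1-\rho_j)^2,\qquad B_m\ge w\sum_jW(a,a+j)(1-\rho_j)^2.$$
Average these bounds and use the arithmetic–geometric mean inequality with (5). This gives
$$B_m\ge w\sum_j\frac{\kappa_j}{2p}\,\rho_j^{-1/2}(1-\rho_j)^2 .$$
Suppose that $w\ge4/K$. Since $\sum_jw\rho_j\le1$, at most $K/2$ indices have $w\rho_j>2/K$. The other indices satisfy $\rho_j\le2/(wK)\le1/2$, and their $\kappa_j$ sum to at least $K/2$. Hence $B_m\ge(wK)^{3/2}/(16\sqrt2\,p)$. In all cases, therefore,
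$$w\le\max\{4,\,8(pB_m)^{2/3}\}/K\le8p^{-1/6}(1+B_m).$$

Next, with $\delta_k=\theta_{k+m}-\theta_k$, we have $\nabla\psi_m=\sum_k\frac{\kappa_m}{2p}\sinh\delta_k\,(e_{k+m}-e_k)$. Also $\frac{\kappa_m}{2p}\cosh\delta_k\le w$, because types $m$ and $-m$ have the same largest weight. Thus
$$q_m\le4\sum_k\Big(\frac{\kappa_m}{2p}\Big)^2(\cosh\delta_k+1)(\cosh\delta_k-1)\le8w\cdot\frac{\kappa_m}{2}(\mu_m-1)=8w\tau_m .$$
Inserting the bound on $w$ proves (c). ∎

Define
$$v=\sum_m\tau_m\nabla\psi_m,\qquad T=\sum_m\tau_m(\kappa_m+B_m).$$
Since $\nabla K=-\sum_m\kappa_m\nabla\psi_m$ and $\tau_m\tau_j\le\tau_m\le1-\kappa_m\kappa_j$, Lemma 2.2(b) gives
$$|v|^2\le\sum_m\tau_mB_m\le|\nabla\psi|^2-|\nabla K|^2. \tag{8}$$

**Lemma 2.3.** *There is an absolute constant $C$ such that $\sum_m\tau_m\le CT$.*

*Proof.* Let $M=\{m:\mu_m>3\}$. Suppose first that $|M|\le p/4$. Let $\nu$ be a median of the $\theta_k$, and put $Y=p^{-1}\sum_k\{\cosh(\theta_k-\nu)-1\}$. For each $k$, at least $p/2$ indices $l$ satisfy $|\theta_l-\theta_k|\ge|\nu-\theta_k|$, and at least $p/4$ of them have $l-k\notin M$. Hence
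$$pY/4\le\sum_{m\notin M}(\mu_m-1)\le2p,$$
so $Y\le8$. Moreover,
$$\sum_m(\mu_m-1)=\frac1p\sum_ke^{\theta_k-\nu}\sum_le^{\nu-\theta_l}-p\le p\{(1+Y)^2-1\}\le10pY .$$
We have $\tau_m\le(\mu_m-1)/2$ for every $m$, and $\mu_m-1\le8\tau_m\kappa_m$ for $m\notin M$. Therefore $\sum_m\tau_m\le5pY\le160T$.

Now suppose that $|M|>p/4$. Put $s^2=|\theta|^2/p$. By the convexity of $\psi_m$,
$$\langle\theta,v\rangle\ge\sum_m\tau_m\log\frac{1+\mu_m}{2},$$
and every term on the right is nonnegative. The terms with $m\in M$ contribute at least $(p/8)\log2$.

The numbers $s_m^2=p^{-1}\sum_k(\theta_{k+m}-\theta_k)^2$ are at most $4s^2$ and have average $2s^2$ over $\mathbb Z_p$. So at least $p/3$ of them satisfy $s_m\ge s$. Jensen's inequality gives $\mu_m\ge\cosh s_m$. If $s\ge1$, each of these indices therefore contributes at least
$$2\tanh^2(s/2)\log\cosh(s/2)\ge2s\tanh^2(1/2)\log\cosh(1/2).$$
Thus $\langle\theta,v\rangle\ge c_0ps$ for an absolute $c_0>0$, whether $s<1$ or $s\ge1$. By (8) and the Cauchy–Schwarz inequality, $T\ge|v|^2\ge c_0^2p\ge c_0^2\sum_m\tau_m$. ∎

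When $K$ is small we use a different idea. In a graph with $p$ vertices and $p-1$ edges, the squared degrees sum to at least $4p-6$, because $(N-1)(N-2)\ge0$ for every integer $N$. We need a weighted version of this fact.

Put $U(a,b)=\tau_{a-b}W(a,b)$ if $\theta_a>\theta_b$, and $U(a,b)=0$ otherwise. We call $U$ the *mass* of an edge. An edge of type $m$ with $\theta_a\le\theta_b$ has weight at most $\kappa_m/(2p)$. Hence
$$\sum_{a-b=m}\{W(a,b)-U(a,b)\}\le\tfrac32\kappa_m,\qquad 1-2\kappa_m\le\sum_{a-b=m}U(a,b)\le1. \tag{9}$$

Divide the edges at each vertex $k$ into *groups*. If $2k\neq0$, the outgoing edges of types $\pm m$ form one group and the incoming edges of types $\pm m$ form another. If $2k=0$, each edge is a group by itself.

Let $h_m(k)$ be the total mass of the edges of type $m$ that start in $\{k,-k\}$. Since $U(a,b)=U(-a,-b)$, the outgoing group at $k$ that contains type $m$ has mass $h_m(k)$. The only exception is $2m=0\ne2k$, where its mass is $h_m(k)/2$. Incoming groups behave in the same way, so all group masses lie in $[0,1]$.

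Let $N_k$ be a sum of independent Bernoulli variables whose means are the masses of the groups at $k$. Put
$$t_k=EN_k,\qquad \sigma_k=\mathrm{Var}\,N_k,\qquad Z_k=E(N_k-1)(N_k-2)\ge0,\qquad Z=\sum_kZ_k .$$
By (9),
$$2(p-1)-4K\le\sum_kt_k\le2p. \tag{10}$$

**Lemma 2.4.** *At every $\theta\in\Theta$,*
$$4\Delta\psi+|v|^2\ge4p-6-\varepsilon_p+Z-22K .$$

*Proof.* Let $\Phi=\Phi_1+\Phi_2$, where
$$\Phi_1=\sum W(a,b)W(a',b')\mathbf 1\{a\ne\pm a'\},\qquad \Phi_2=\sum W(a,b)W(a',b')\mathbf 1\{b\ne\pm b'\}.$$
Both sums run over ordered pairs of edges of the same type. We compare three quantities with $\Phi$.

*The Laplacian.* For an independent copy $\xi_m'$ of $\xi_m$, we have $2\Delta\psi_m=E|\xi_m-\xi_m'|^2$. If $a+b\ne0$ and $a'+b'\ne0$, then $\langle\bar e_a-\bar e_{a'},\bar e_b-\bar e_{b'}\rangle\le0$, and so
$$|(\bar e_a-\bar e_b)-(\bar e_{a'}-\bar e_{b'})|^2\ge\mathbf 1\{a\ne\pm a'\}+\mathbf 1\{b\ne\pm b'\}.$$
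The edges of type $m$ with $a+b=0$ have total weight at most $\kappa_m/p$. Therefore
$$2\Delta\psi\ge\Phi-4K/p\ge\Phi-2K. \tag{11}$$

*The vector $v$.* Write $t_k=t_k^++t_k^-$, separating outgoing and incoming mass. Since $v=\sum_m\tau_m\gamma_m$, the coordinate $v_k$ differs from $t_k^+-t_k^-$ only through edges with $\theta_a\le\theta_b$, and hence by at most $K/(2p)$. By (10),
$$|v|^2\ge\sum_kt_k^2-4\sum_kt_k^+t_k^--2K .$$
Now $\sum_kt_k^+t_k^-\le\sum W(a,b)W(b,c)$, where the last sum is over triples with $\theta_a>\theta_b>\theta_c$. Complete each triple to a parallelogram by setting $b'=a+c-b$. Then $W(a,b)W(b,c)=W(a,b')W(b',c)$, and consequently
$$W(a,b)W(b,c)\le\tfrac12W(a,b')W(b,c)+\tfrac12W(a,b)W(b',c).$$
The edges $(a,b')$ and $(b,c)$ have the same type and determine the triple. Since $\theta_a>\theta_b$, we have $a\neq\pm b$, and this pair never occurs in the opposite order. So the products $W(a,b')W(b,c)$ sum to at most $\Phi_1/2$. Likewise, $\theta_b>\theta_c$ shows that the products $W(a,b)W(b',c)$ sum to at most $\Phi_2/2$. Thus $4\sum_kt_k^+t_k^-\le\Phi$, and
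$$|v|^2\ge\sum_kt_k^2-\Phi-2K. \tag{12}$$

*The variances.* Fix $m$ and let $H=\sum h_m(k)$, summing once over each class $\{k,-k\}$. With the same convention,
$$\sum h_m(k)\{1-h_m(k)\}=\sum h_m(k)\{H-h_m(k)\}+H(1-H).$$
The first sum on the right is at most the type-$m$ part of $\Phi_1$, and $H(1-H)\le2\kappa_m$ by (9).

Summed over $m$, the left side is the contribution of the outgoing groups to $\sum_k\sigma_k$, apart from the exceptional groups. Indeed, when $2m\ne0$ and $2k\ne0$, the two types $\pm m$ account for the two groups at $\pm k$. When $2m=0\ne2k$, the two groups of mass $h/2$ contribute $h(1-h)+h^2/2$. These extra terms total at most $\varepsilon_p/2$. Treating the incoming groups in the same way, we obtain
$$\sum_k\sigma_k\le\Phi+4K+\varepsilon_p. \tag{13}$$

Inequalities (11)–(13) give $4\Delta\psi+|v|^2\ge\sum_k(\sigma_k+t_k^2)-10K-\varepsilon_p$. Since $\sigma_k+t_k^2=Z_k+3t_k-2$, the lemma follows from (10). ∎

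It remains to show that $Z$ absorbs the error term.

**Lemma 2.5.** *If $p$ exceeds an absolute constant and $K\le p^{5/6}$, then $Z\ge30K$.*

*Proof.* Suppose that $Z<30K$. All implied constants below are absolute. By (10),
$$\sum_k\{\sigma_k+(t_k-2)^2\}=Z+2p-\sum_kt_k\le34K+2=O(p^{5/6}).$$
Call $k$ *regular* if $\sigma_k+(t_k-2)^2\le1/10$. There are $O(p^{5/6})$ irregular vertices. Since $t_k\le3+(t_k-2)^2$, their $t_k$ also sum to $O(p^{5/6})$.

Call a group *heavy* if its mass $\eta$ exceeds $1/2$, and *light* otherwise. At a regular vertex,
$$\sum_{\text{groups}}\min(\eta,1-\eta)\le2\sigma_k\le1/5,\qquad |t_k-2|<1/3 .$$
So there are exactly two heavy groups, and with probability at least $4/5$ both of their Bernoulli variables equal one. If $L$ is the sum of the other variables, then $Z_k\ge\frac45EL(L+1)\ge EL$.

Call an edge *minor* if it starts at a regular vertex and belongs to a light group there. The last inequality and (9) give
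$$\sum_{\text{minor}}W(a,b)\le Z+\tfrac32K\le32K. \tag{14}$$

We now bound the same sum from below. Let $\mathcal E$ be the set of edges with mass above $1/4$ and both ends regular. Every regular vertex meets an edge of mass above $1/4$, and a vertex $k$ meets at most $4t_k$ such edges. Hence $|\mathcal E|\ge p/2-O(p^{5/6})$, and each vertex meets at most nine edges of $\mathcal E$.

Fix $j\ne0$. Discard the edges $(a,b)\in\mathcal E$ that satisfy one of the following:

- $a+j$ or $b+j$ is irregular;
- $h_{-j}(a)>1/2$, or $h_j(b+j)>1/2$, or $a+j=-a$.

Each condition in the second line holds for at most two values of $a$ or $b$. So $O(p^{5/6})$ edges are discarded, and at least $p/3$ remain when $p$ is large.

For a remaining edge $(a,b)$ of type $m$, all three edges on the left of (5) are minor. This is immediate for $(a,a+j)$ and $(b+j,b)$. For the third, note that the group of $(a,b)$ at $a$ has mass above $1/5$ and is therefore heavy. Thus $h_m(a)>1/2$. Since $a+j\ne\pm a$, it follows that $h_m(a+j)<1/2$.

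By (5), one of these three minor edges has weight at least $\{\kappa_j/(4p)\}^{2/3}\ge\kappa_j(4p)^{-2/3}$. As $j$ and $(a,b)$ vary, a given edge occurs at most nine times in each of the first two positions of (5). It occurs at most three times in the third position, because $\mathcal E$ has at most three edges of each type. Summing over $j$ and using (14), we get
$$\frac p3(4p)^{-2/3}K\le21\cdot32\,K .$$
Since $K>0$, this is impossible for large $p$. ∎

*Proof of Theorem 2.1.* Suppose first that $K\ge p^{5/6}$. Lemmas 2.2(c) and 2.3 give
$$\sum_mq_m\le64(C+1)p^{-1/6}T\le T/12$$
for large $p$. Combine (4), (6), (8) and Lemma 2.2(a) with the identity $(1+\kappa_m)(1-\kappa_m/2)=1+\kappa_m\tau_m/2$. We obtain
$$G_*\ge p-1+\frac12\sum_m\tau_m\kappa_m+\frac14\sum_m\tau_mB_m-3\sum_mq_m\ge p-1 .$$
For $p\ge4$, Lemma 2.2(a) also gives $E|\xi_m|^2\ge\frac12+\chi_m/p+\tau_m/4$. Since $\sum_m(\frac12+\chi_m/p)=d$ and $|\nabla\psi|^2=\sum_mB_m$, we have
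$$G_S\ge d+T/4-\sum_mq_m\ge d .$$

Suppose next that $K\le p^{5/6}$. By (3), (4), (6) and (8), both $G_*$ and $G_S$ are at least $\Delta\psi+|v|^2/4-2K$. Lemmas 2.4 and 2.5 yield
$$4\min(G_*,G_S)\ge4p-6-\varepsilon_p+Z-30K\ge4p-6-\varepsilon_p\ge4d .$$
This proves both lower bounds. Finally, $\psi(\theta)=\psi(0)+|\theta|^2/2+O(|\theta|^4)$, so $G_S=d$ at $\theta=0$. ∎

## 3 Optimality among all smooth priors

We now bound the guaranteed gain of every prior, including those that depend on the scales $\beta$. The first step is the classical argument of Barta (1937).

**Lemma 3.1.** *In either model, let $\varphi(\theta)$ be smooth and compactly supported, with $\int\varphi^2d\theta=1$. Then every prior satisfies*
$$\Gamma(\pi)\le\int\big(4|\nabla\varphi|^2+G_S\varphi^2\big)\,d\theta .$$

*Proof.* Let $\partial$ be the gradient in $(\theta,\beta)$, and let $A=\mathrm{diag}(4I,2g_\beta^{-1})$. Since $g_\beta$ does not depend on $\beta$, the operator applied to $u$ in (3) is $\mathrm{div}(A\,\partial u)$. For smooth compactly supported $F$,
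$$-\int\frac{F^2}{u}\,\mathrm{div}(A\,\partial u)=\int\big\{2F\langle\partial F,\partial\log u\rangle_A-F^2|\partial\log u|_A^2\big\}\le\int|\partial F|_A^2 .$$
Take $F=\varphi(\theta)\zeta(\beta)$ with $\int\zeta^2=1$. Because $2g_\beta^{-1}\preceq I$, this proves the claim up to an extra term $\int|\partial\zeta|^2$. That term tends to zero as $\zeta$ is dilated. ∎

### 3.1 Full model

Let $L_p=p-3/2$ for odd $p$ and $L_p=p-1$ for even $p$.

**Theorem 3.1.** *In the full model with $p\ge3$, every prior satisfies $\Gamma(\pi)\le L_p$.*

*Proof.* Suppose that $\theta^*\in\Theta$ has the following property: for each type, the maximum of $\theta^*_a-\theta^*_b$ is positive and is attained at a single edge. Call these $p-1$ edges *dominant*, and let $v^*$ be the sum of $e_a-e_b$ over them.

At $\theta=r\theta^*+\theta'$, the weight of each dominant edge tends to one as $r\to\infty$, uniformly for bounded $\theta'$. Hence
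$$\Delta\psi\to0,\qquad \nabla\psi\to v^*,\qquad G_S\to|v^*|^2/4. \tag{15}$$
Apply Lemma 3.1 to $\varphi(\cdot-r\theta^*)$, let $r\to\infty$, and then dilate $\varphi$. This gives $\Gamma(\pi)\le|v^*|^2/4$.

To make $v^*$ short, take
$$\theta^*_k=\cos\frac{2\pi k}{p}-\epsilon\cos\frac{4\pi k}{p},$$
with $\epsilon=0$ for odd $p$ and a sufficiently small $\epsilon>0$ for even $p$. For $1\le j\le d$,
$$\theta_a^*-\theta^*_{a+j}=2\sin\frac{\pi j}{p}\sin\frac{\pi(2a+j)}{p}-2\epsilon\sin\frac{2\pi j}{p}\sin\frac{2\pi(2a+j)}{p}.$$
The first term is largest when $2a+j$ is nearest to $p/2$ modulo $2p$, and its maximum is positive. The only possible tie is between $2a+j=d-1$ and $2a+j=d+1$, for even $p$ and $j<d$. The second term breaks it in favor of $d+1$. The dominant edges are therefore
$$(a_j,b_j)=\Big(\Big\lceil\frac{d-j}{2}\Big\rceil,\Big\lceil\frac{d+j}{2}\Big\rceil\Big),\qquad 1\le j\le d,$$
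and their reflections $(-a_j,-b_j)$. For even $p$, the edge $(0,d)$ is its own reflection and is counted once. This zigzag is the familiar graceful labelling of a path (Rosa, 1967).

Since $0\le a_j\le\lfloor d/2\rfloor<b_j\le d$, no vertex has both an incoming and an outgoing dominant edge. So $|v^*|^2$ is the sum of the squared degrees. The numbers $d\pm j$ run through $\{0,\dots,2d\}\setminus\{d\}$. Among the $a_j$ and $b_j$, therefore, the values $0$ and $\lceil d/2\rceil$ occur once and the other values in $\{1,\dots,d\}$ occur twice.

For odd $p$, the vertices $\pm\lceil d/2\rceil$ have degree one and all others have degree two. Thus $|v^*|^2=4p-6$. For even $p$, the vertices $0$ and $\pm\lceil d/2\rceil$ have degree one, the vertex $d$ has degree three, and all others have degree two. Thus $|v^*|^2=4p-4$. ∎

**Corollary 3.1.** *Consider the full model with $p\ge p_0$. If $p$ is odd, then*
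$$\sup_\pi\Gamma(\pi)=\Gamma(\pi_*)=p-\tfrac32 .$$
*If $p$ is even, then*
$$p-\tfrac74\le\Gamma(\pi_*)\le\sup_\pi\Gamma(\pi)\le p-1 .$$
*The ratio $\sup_\pi\Gamma(\pi)/\Gamma(\pi_S)$ is less than $2$ and tends to $2$ as $p\to\infty$. Every power of the Jeffreys prior satisfies $\Gamma(\pi_J^c)\le3p/4$.*

*Proof.* All but the last statement follow from Theorems 2.1 and 3.1. By (3), the gain of $\pi_J^c$ is
$$(1-c)\Delta\psi+\tfrac14(1-c^2)|\nabla\psi|^2 .$$
It equals $(1-c)d$ at $\theta=0$, and by (15) it tends to $(1-c^2)L_p$ along $r\theta^*$. The first value is at most $3p/4$ if $c\ge-1/2$, and the second is at most $3p/4$ otherwise. ∎

The prior $\pi_*$ retains the limiting gain that makes $\pi_S$ optimal in Theorem 3.1 of Okudo and Sei (2025). Along their rays, $\theta_1,\dots,\theta_{p-1}$ tend to infinity proportionally, the dominant edges are $(m,0)$, and $K\to0$. By (4) and (15), both gains tend to $p(p-1)/4$. At independence, $\pi_*$ gains $2d$ and $\pi_S$ gains $d$. We do not claim that $G_*\ge G_S$ everywhere.

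The value of $p_0$ given by our proof is very large, and we have not determined the smallest valid one. The exact supremum for even $p$ also remains open.

### 3.2 Exchangeable model

Put $z=\theta_1-\theta_0$. Then $|\theta|^2=(p-1)z^2/p$ and $\psi=(p-1)\log(p-1+\cosh z)+\text{const}$. By (3),
$$G_S=\frac{p\{1+(p-1)V(z)\}}{(p-1+\cosh z)^2},\qquad V(z)=\cosh z+\tfrac14\sinh^2z. \tag{16}$$
This gain equals $1$ at independence and tends to $p(p-1)/4$ as $|z|\to\infty$. We show that its minimum can be raised only by a bounded amount. Define
$$\lambda_*=\inf\Big\{\int(4\varphi'^2+V\varphi^2)\,dz:\ \varphi\in C_c^\infty(\mathbb R),\ \int\varphi^2dz=1\Big\}.$$

**Proposition 3.1.** *In the exchangeable model with $p\ge3$,*
$$\Gamma(\pi_S)=1,\qquad \sup_\pi\Gamma(\pi)\le\frac{p}{p-1}\lambda_*,\qquad \lim_{p\to\infty}\sup_\pi\Gamma(\pi)=\lambda_*,$$
*and $3\le\lambda_*<3.23$.*

*Proof.* With $t=\cosh z-1$, formula (16) reads
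$$G_S=\frac{p^2+p(p-1)(3t/2+t^2/4)}{p^2+2pt+t^2}.$$
This is at least $1$ for $p\ge3$, with equality at $t=0$.

Let $\lambda_p$ be the bottom of the spectrum of $H_p=-\frac{4p}{p-1}\frac{d^2}{dz^2}+G_S$. Lemma 3.1 gives $\Gamma(\pi)\le\lambda_p$. A Schrödinger operator on $\mathbb R$ with smooth potential and nonnegative quadratic form annihilates some smooth positive function (Fischer-Colbrie and Schoen, 1980, Theorem 1). So there is $u>0$ with $H_pu=\lambda_pu$, and by (3) the prior $u^2$ has constant gain $\lambda_p$. Thus $\sup_\pi\Gamma(\pi)=\lambda_p$. Since $G_S\le V$, we have $\lambda_p\le p\lambda_*/(p-1)$.

For the limit, choose normalized test functions $\varphi_p$ with energy at most $\lambda_p+1/p$. They are bounded in $H^1(\mathbb R)$. Since $\sinh^2z/(p-1+\cosh z)^2$ increases with $|z|$, formula (16) gives
$$\liminf_{p\to\infty}\ \inf_{|z|\ge z_0}G_S\ge\tfrac14\sinh^2z_0\qquad\text{for every }z_0>0 .$$
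The densities $\varphi_p^2$ are therefore tight. Every subsequence of $(\varphi_p)$ thus has a further subsequence that converges in $L^2$ and weakly in $H^1$. Since $G_S\to V$ locally uniformly, lower semicontinuity gives $\liminf\lambda_p\ge\lambda_*$.

For the numerical bounds, first take $u=e^{-(\cosh z)/4}/\cosh(z/2)$. Then
$$V-\frac{4u''}{u}=3+\frac{(\cosh z-1)^2}{\cosh z+1}\ge3,$$
and the integration by parts in Lemma 3.1 gives $\lambda_*\ge3$. Next, letting $\varphi^2$ approach the density of $\mathrm N(0,3/4)$ gives
$$\lambda_*\le\frac43+e^{3/8}+\frac{e^{3/2}-1}{8}<3.23 .\qquad ∎$$

Finally, some restriction on $p$ is necessary in Corollary 3.1. For $p=3$ the two models coincide, and (16) becomes $G_S=\frac32-\frac92(2+\cosh z)^{-2}$. If $\varphi=1$ on $[-1,1]$ and $\varphi$ decays slowly enough, then $\int\{6\varphi'^2+(G_S-\frac32)\varphi^2\}\,dz<0$. Lemma 3.1 then gives $\sup_\pi\Gamma(\pi)<3/2=L_3$.
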